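\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assmp}{Assumption}

\def\x{{\bm x}}
\def\z{{\bm z}}
\def\0{{\bm 0}}
\def\1{{\bm 1}}
\def\bxi{{\bm\xi}}
\def\bzeta{{\bm\zeta}}
\def\balpha{{\bm\alpha}}
\def\<{\langle}
\def\>{\rangle}
\def\Hc{\mathcal{H}}
\def\Zc{\mathcal{Z}}
\def\hf{\widehat{f}}
\def\hL{\widehat{L}}
\def\hC{\widehat{C}}
\def\hg{\widehat{g}}
\def\hxi{\widehat{\bm\xi}}

\title{A Short Proof of Variable Selection Consistency\\ with Power Series Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we simplify the proof of the theorem of Matsui, Kumagai, Kanamori, Nishikimi and Kanamori that a kernel-based estimator followed by the non-negative garrote selects variables consistently.
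The simplification comes from two observations: (1) at the target function, the \emph{empirical} loss is exactly constant in the scaling parameters of the irrelevant variables; (2) for a power series kernel, scaling obeys an inequality of Schwarz-lemma type.
The first proves the theorem in a few lines, with one of its two gradient assumptions and one of its two rate conditions deleted.
The second removes the need to verify the other gradient assumption, and gives an explicit finite-sample penalty level above which all irrelevant variables are discarded.
As a result, the application to regression, density-ratio, density and density-ridge estimation needs no covering numbers and no differentiation in the scaling parameter.
\end{abstract}

\section{Introduction}

A function that depends on few variables is easier to interpret, and cheaper to use when each covariate has to be measured.
A kernel-based estimator, however, typically involves every input, even if its target does not.
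For example, an estimated density ratio involves covariates that play no part in the difference between the two populations.
Matsui et al.~\cite{matsui} remove such variables by rescaling the inputs of the fitted function under an $\ell_1$ penalty, which is a kernel version of the non-negative garrote (NNG).
Their main result \cite[Theorem~1]{matsui} says that the relevant scales converge to one, and that the irrelevant scales are exactly zero with probability tending to one.

Most of the work in \cite{matsui} concerns the exact zeros.
The empirical gradient is compared with the population gradient through two uniform convergence assumptions, and the result is inserted into a first-order optimality condition.
The assumptions are then verified for power series kernels, either by chain-rule calculations and covering numbers or by a differential calculus for the scaling map in the Hilbert space.

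In this paper, we show that these steps can be omitted.
We first prove the full theorem without the population gradient.
We then show that for power series kernels no gradient is needed at all: the exact zeros follow from the fact that a monomial on $[0,1]^d$ is at most any variable occurring in it.
The same fact shows that the relevant scales are identifiable.
No result of \cite{matsui} is used without proof.

The paper proceeds as follows.
Section~\ref{sec:setup} fixes the learning problems.
Section~\ref{sec:scaling} recalls the method and derives the scaling inequality.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} closes with some remarks.
The proofs are collected in Appendix~\ref{app}.

\subsection{Related Work}

The NNG for linear regression is due to Breiman~\cite{breiman}.
Zou~\cite{zou} and Yuan and Lin~\cite{yuan} established its selection consistency, and Zhang et al.~\cite{zhang} treated growing dimension.
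The principle that a penalty dominating the error of the initial estimator removes the irrelevant variables goes back to \cite{yuan}.
For kernel methods, He et al.~\cite{he} also start from consistency in the Hilbert space norm, but they threshold the estimated partial derivatives.
For the theorem considered here, we know of no proof other than that of \cite{matsui}.

Several of our ingredients are standard.
For the relevant variables we keep, in condensed form, the consistency argument for M-estimators \cite[Theorem~5.7]{vaart} that is used in \cite{matsui}.
Obtaining exact zeros from the sign of a partial derivative is familiar from Fan and Li~\cite[Lemma~1]{fan}.
The comparison of a minimizer with its projection onto the relevant coordinates is also common; Ruan et al.~\cite{ruan} use it for a population kernel objective with independent noise variables.
The invariance of power series spaces under scaling is taken from \cite{matsui}, and inequality~\eqref{eq:schwarz} below is a coefficientwise analogue of the classical Schwarz lemma.
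Our contribution is to notice that the population gradient is superfluous, and that \eqref{eq:schwarz} replaces the remaining gradient analysis.

\section{Problem Setup}
\label{sec:setup}

We work in the setting of \cite{matsui}.
Let $\Hc$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $\Zc\subset\mathbb{R}^d$.
The symbol $\|\cdot\|$ stands for the norm of $\Hc$ and for the operator norm.
The empirical and expected losses are
\[
 \hL(f)=\tfrac12\<f,\hC f\>-\<\hg,f\>,\qquad
 L(f)=\tfrac12\<f,Cf\>-\<g,f\>,
\]
where $\hC,C$ are linear operators on $\Hc$ and $\hg,g\in\Hc$.
The target $f^*\in\Hc$ minimizes $L$.
It depends on each of $z_1,\ldots,z_s$ and on none of $z_{s+1},\ldots,z_d$.
The numbers $s$ and $d$ are fixed, and the sample size $n$ tends to infinity.

If $\hC$ is bounded, the identity
$\<f,\hC f\>-\<u,\hC u\>=\<f-u,\hC f\>+\<u,\hC(f-u)\>$ gives
\begin{align}
 \label{eq:lip}
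 |\hL(f)-\hL(u)|\le\big(R\|\hC\|+\|\hg\|\big)\|f-u\|
 \qquad\text{for }\|f\|,\|u\|\le R.
\end{align}

In the following examples, $\z_1,\ldots,\z_n$ are i.i.d.\ with Lebesgue density $p$ on $\Zc$, the loss $L$ is the expectation of $\hL$, and the target is assumed to lie in $\Hc$.

\subsection{Kernel-ridge and density-ratio estimators}

For i.i.d.\ pairs $(\z_\ell,y_\ell)$ with $\mathbb{E}y_\ell^2<\infty$, the regression function is estimated with
$\hL(f)=\frac1n\sum_\ell\{\frac12f(\z_\ell)^2-y_\ell f(\z_\ell)\}$.
Given a second i.i.d.\ sample $\z'_1,\ldots,\z'_{n'}$ with density $q$, where $n'\to\infty$, the ratio $q/p$ is estimated with
$\hL(f)=\frac1{2n}\sum_\ell f(\z_\ell)^2-\frac1{n'}\sum_\ell f(\z'_\ell)$.

\subsection{Density and density-ridge estimators}

For a finite multiset $I$ of coordinates, let $\partial_I$ be the corresponding partial derivative in $\z$, with $\partial_\emptyset f=f$.
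The exponent of $p\propto\exp(f^*)$ is estimated with
$\hL(f)=\frac1n\sum_\ell\sum_{a=1}^d\{\frac12(\partial_af(\z_\ell))^2+\partial_{aa}f(\z_\ell)\}$.
The density-ridge target $\partial_Ip/p$ is estimated with
$\hL(f)=\frac1n\sum_\ell\{\frac12f(\z_\ell)^2-(-1)^{|I|}\partial_If(\z_\ell)\}$.
In both cases one assumes that the boundary terms vanish on integration by parts, so that the target minimizes $L$.

\section{Adaptive Scaling with Power Series Kernels}
\label{sec:scaling}

\subsection{The Two-Stage Estimator}

Let $\circ$ denote the coordinatewise product.
The domain $\Zc$ is a compact subset of $(-1,1)^d$ with $\bxi\circ\Zc\subset\Zc$ for every $\bxi\in[0,1]^d$.
Put
\[
 f_\bxi(\z)=f(\bxi\circ\z),\qquad
 \hL(\bxi;f)=\hL(f_\bxi),\qquad L(\bxi;f)=L(f_\bxi).
\]
We consider kernels for which $f\in\Hc$ implies $f_\bxi\in\Hc$.
The method of \cite{matsui} is Algorithm~\ref{alg}, in which any measurable choice of minimizer is allowed.

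\begin{algorithm}[ht]
\caption{Kernel estimation followed by the NNG \cite{matsui}.}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} The data and two numbers $\lambda_n,\eta_n>0$.
\STATE {\bfseries Step 1:} Let $\hf$ minimize $\hL(f)+\frac{\lambda_n}{2}\|f\|^2$ over $\Hc$.
\STATE {\bfseries Step 2:} Let $\hxi$ minimize $F_n(\bxi)=\hL(\bxi;\hf)+\eta_n\|\bxi\|_1$ over $[0,1]^d$.
\STATE {\bfseries Output:} The function $\hf_{\hxi}$ and the selected set $\{j:\widehat\xi_j>0\}$.
\end{algorithmic}
\end{algorithm}

We write $\bxi=(\bxi_1,\bxi_0)\in[0,1]^s\times[0,1]^{d-s}$ and $\bxi^*=(\1,\0)$.
Since $f^*$ does not involve the last $d-s$ variables,
\begin{align}
 \label{eq:flat}
 f^*_{(\bxi_1,\bxi_0)}=f^*_{(\bxi_1,\0)}.
\end{align}
This is an equality of functions.
Hence not only $L(\bxi;f^*)$ but also $\hL(\bxi;f^*)$ is constant in $\bxi_0$, for every sample.

\subsection{Power Series Kernels and a Schwarz-Type Inequality}

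A power series (PS) kernel \cite{zwicknagl} has the form
$k(\x,\z)=\sum_{\balpha\in\mathbb{N}_0^d}v_\balpha\x^\balpha\z^\balpha$,
where $v_\balpha\ge0$ and $\kappa^2:=\sum_\balpha v_\balpha<\infty$.
In the notation of \cite{matsui}, $v_\balpha=w_\balpha/(\balpha!)^2$.
Polynomial and exponential kernels are examples.
The RKHS consists of the series
\[
 f(\z)=\sum_\balpha c_\balpha\z^\balpha
 \qquad\text{with}\qquad
 \|f\|^2=\sum_\balpha c_\balpha^2/v_\balpha<\infty,
\]
summed over the indices with $v_\balpha>0$.\footnote{Monomials that vanish on all of $\Zc$ are discarded; there are none if $\Zc$ has positive measure. The remaining coefficients are determined by $f$, because the numbers $c_\balpha\z^\balpha$ are the Taylor coefficients of $\bxi\mapsto f(\bxi\circ\z)$.}
By the Cauchy--Schwarz inequality, $\|f\|_\infty\le\sum_\balpha|c_\balpha|\le\kappa\|f\|$.

Scaling multiplies $c_\balpha$ by $\bxi^\balpha\in[0,1]$.
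Thus, as noted in \cite{matsui}, $f_\bxi\in\Hc$ and
\begin{align}
 \label{eq:contract}
 \|f_\bxi\|\le\|f\|.
\end{align}
We use one more property of these multipliers:
\begin{align}
 \label{eq:monomial}
 \bxi^\balpha\le\xi_j\qquad\text{whenever }\alpha_j\ge1.
\end{align}
The difference $f_\bxi-f_{(\bxi_1,\0)}$ consists of those terms $c_\balpha\bxi^\balpha\z^\balpha$ for which $\alpha_j\ge1$ for some $j>s$.
Each of them has $\bxi^\balpha\le\|\bxi_0\|_1$ by \eqref{eq:monomial}.
The formula for the norm therefore gives
\begin{align}
 \label{eq:schwarz}
 \|f_\bxi-f_{(\bxi_1,\0)}\|\le\|\bxi_0\|_1\,\|f\|
 \qquad\text{for all }f\in\Hc,\ \bxi\in[0,1]^d.
\end{align}

\section{Theoretical Results: Selection Consistency}
\label{sec:theory}

The method has \emph{variable selection consistency} if
$\Pr(\{j:\widehat\xi_j>0\}=\{1,\ldots,s\})\to1$.
For comparison we list all three assumptions of \cite{matsui}, with their original numbers.
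Suprema are taken over $\bxi\in[0,1]^d$.

\begin{assmp}
\label{as:1}
$\|\hf-f^*\|=o_P(1)$.
\end{assmp}

\begin{assmp}
\label{as:2}
(a) For every $\varepsilon>0$,
\[
 \gamma_\varepsilon:=\inf\big\{L((\bxi_1,\0);f^*):\bxi_1\in[0,1]^s,\ \|\bxi_1-\1\|_2\ge\varepsilon\big\}-L(\bxi^*;f^*)>0.
\]
(b) Both $\sup_\bxi|\hL(\bxi;\hf)-\hL(\bxi;f^*)|$ and $\sup_\bxi|\hL(\bxi;f^*)-L(\bxi;f^*)|$ are $o_P(1)$.
\end{assmp}

\begin{assmp}
\label{as:3}
There are positive sequences $\delta_n,\delta_n'\searrow0$ such that, for each $j$,
\begin{align*}
 \text{(a)}\quad&\sup_\bxi\Big|\frac{\partial}{\partial\xi_j}\hL(\bxi;\hf)-\frac{\partial}{\partial\xi_j}\hL(\bxi;f^*)\Big|=O_P(\delta_n),\\
 \text{(b)}\quad&\sup_\bxi\Big|\frac{\partial}{\partial\xi_j}\hL(\bxi;f^*)-\frac{\partial}{\partial\xi_j}L(\bxi;f^*)\Big|=O_P(\delta_n').
\end{align*}
\end{assmp}

\begin{thm}
\label{thm:main}
(i) If Assumption~\ref{as:2} holds and $\eta_n\to0$, then $\hxi_1\to\1$ in probability.
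(ii) If Assumption~\ref{as:3}(a) holds for $j>s$ and $\delta_n/\eta_n\to0$, then $\Pr(\hxi_0=\0)\to1$.
\end{thm}

The two conclusions together give variable selection consistency.
Theorem~\ref{thm:main} contains \cite[Theorem~1]{matsui}, where (i) is stated under Assumptions~\ref{as:1} and~\ref{as:2}, and (ii) under Assumptions~\ref{as:1}--\ref{as:3} with $(\delta_n+\delta_n')/\eta_n\to0$.
In particular, Assumption~\ref{as:3}(b) and its rate $\delta_n'$ play no role.

The condition $\eta_n\to0$ is not displayed in the statement in \cite{matsui}, but it is used in the proof there and cannot be dropped.
Indeed, take $d=s=1$, $k(x,z)=xz$, and $\hL(f)=L(f)=c^2/2-c$ for $f(z)=cz$.
Then $\hf(z)=z/(1+\lambda_n)$ and all three assumptions hold if $\lambda_n\searrow0$, yet $\eta_n=1$ gives $\widehat\xi=0$.

To apply the theorem one has to check its assumptions, and Assumption~\ref{as:3} is the laborious one.
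For PS kernels it can be bypassed.
Put
\[
 K_n=\max\{\|\hf\|,\|f^*\|\}\,\|\hC\|+\|\hg\|.
\]

\begin{thm}
\label{thm:zeros}
Let $k$ be a PS kernel and let $\hC$ be bounded. Then, for every sample,
\[
 \eta_n>K_n\|\hf-f^*\|\quad\Longrightarrow\quad\hxi_0=\0.
\]
In particular, $\Pr(\hxi_0=\0)\to1$ if Assumption~\ref{as:1} holds, $\|\hC\|+\|\hg\|=O_P(1)$, and $\|\hf-f^*\|=o_P(\eta_n)$.
\end{thm}

The next two lemmas supply the remaining conditions on the loss.

\begin{lem}
\label{lem:as2}
Let $k$ be a PS kernel and let $\|C\|<\infty$.
(a) If every minimizer of $L$ on $\Hc$ differs from $f^*$ by a constant, then Assumption~\ref{as:2}(a) holds.
(b) If Assumption~\ref{as:1} holds and $\|\hC-C\|+\|\hg-g\|=o_P(1)$, then Assumption~\ref{as:2}(b) holds.
\end{lem}

\begin{lem}
\label{lem:examples}
Let $k$ be a PS kernel, and let $\phi_I(\z)\in\Hc$ represent the functional $f\mapsto\partial_If(\z)$.
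Write $u\otimes u$ for the operator $f\mapsto\<u,f\>u$.
Suppose that
\[
 \hC=\frac1n\sum_{\ell=1}^n\sum_{I\in\mathcal I}a_{\ell I}\,\phi_I(\z_\ell)\otimes\phi_I(\z_\ell),\qquad
 \hg=\frac1{n'}\sum_{\ell=1}^{n'}\sum_{J\in\mathcal J}b_{\ell J}\,\phi_J(\z'_\ell),
\]
where $\mathcal I$ and $\mathcal J$ are finite, the weights $a_{\ell I},b_{\ell J}$ are square integrable, the terms of each average are i.i.d.\ in $\ell$, and $n'\to\infty$.
Let $C=\mathbb{E}\hC$ and $g=\mathbb{E}\hg$.
Then $\|C\|<\infty$ and $\|\hC-C\|+\|\hg-g\|=o_P(1)$.
The four losses of Section~\ref{sec:setup} are of this form, and for each of them every minimizer of $L$ differs from $f^*$ by a constant.
\end{lem}

Combining these lemmas with Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:zeros}, we find that each of the four estimators, with any PS kernel, has variable selection consistency as soon as
\[
 \eta_n\to0\qquad\text{and}\qquad\|\hf-f^*\|=o_P(\eta_n).
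\]
Under Assumption~\ref{as:1}, this holds whenever $\eta_n$ tends to zero slowly enough.

Theorem~\ref{thm:zeros} covers both settings in which \cite{matsui} verifies Assumption~\ref{as:3}.
The setting of \cite[Lemma~2]{matsui} is that of our Lemma~\ref{lem:examples} with bounded weights.
The hypotheses of \cite[Lemma~3]{matsui} include
$|\<f,\hC u\>|\le\beta\|f\|_\infty\|u\|_\infty$ and $|\<f,\hg\>|\le\beta\|f\|_\infty$.
These already give $\|\hC\|\le\beta\kappa^2$ and $\|\hg\|\le\beta\kappa$, so the smoothness conditions of that lemma are not needed.
In both settings, the rate $\delta_n$ obtained in \cite{matsui} is a rate for $\|\hf-f^*\|$.
Hence Theorem~\ref{thm:zeros} allows every penalty that those bounds allow.

\section{Concluding Remarks}
\label{sec:conclusion}

This paper gave a short proof of the selection consistency of the kernel NNG.
For PS kernels the mechanism is a single comparison.
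Setting the irrelevant scales to zero saves $\eta_n\|\bxi_0\|_1$ in penalty and costs at most $K_n\|\hf-f^*\|\,\|\bxi_0\|_1$ in loss.
The quadratic form enters this comparison only through \eqref{eq:lip}.
The finite-sample part of Theorem~\ref{thm:zeros} therefore holds for any loss that is Lipschitz on balls of $\Hc$, such as the hinge and quantile losses, with $K_n$ the Lipschitz constant on the ball of radius $\|\hf\|$.
We do not claim that the penalty level is optimal, since smaller penalties are known to suffice in the linear model \cite{zou,zhang}.

\appendix

\section{Proofs of the Theoretical Results}
\label{app}

The proof of Theorem~\ref{thm:main} uses only its hypotheses and \eqref{eq:flat}.
The other three proofs concern the application to PS kernels.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (i)]
By Assumption~\ref{as:2}(b), $\Delta_n:=\sup_\bxi|\hL(\bxi;\hf)-L(\bxi;f^*)|=o_P(1)$.
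By \eqref{eq:flat} and the minimality of $\hxi$,
\[
 L((\hxi_1,\0);f^*)=L(\hxi;f^*)\le F_n(\hxi)+\Delta_n\le F_n(\bxi^*)+\Delta_n\le L(\bxi^*;f^*)+s\eta_n+2\Delta_n.
\]
Hence $\Pr(\|\hxi_1-\1\|_2\ge\varepsilon)\le\Pr(s\eta_n+2\Delta_n\ge\gamma_\varepsilon)\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $j>s$.
By \eqref{eq:flat}, $\frac{\partial}{\partial\xi_j}\hL(\bxi;f^*)$ is identically zero, so Assumption~\ref{as:3}(a) reads
$\sup_\bxi|\frac{\partial}{\partial\xi_j}\hL(\bxi;\hf)|=O_P(\delta_n)=o_P(\eta_n)$.
Thus, with probability tending to one, $F_n$ is strictly increasing in each of $\xi_{s+1},\ldots,\xi_d$ on the whole cube, and then $\hxi_0=\0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zeros}}

Put $h=\hf-f^*$ and $\bzeta=(\hxi_1,\0)$.
By \eqref{eq:flat}, $\hf_{\hxi}-\hf_\bzeta=h_{\hxi}-h_\bzeta$.
By \eqref{eq:contract}, both $\hf_{\hxi}$ and $\hf_\bzeta$ have norm at most $\|\hf\|$.
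Using $F_n(\hxi)\le F_n(\bzeta)$, then \eqref{eq:lip}, and then \eqref{eq:schwarz}, we obtain
\[
 \eta_n\|\hxi_0\|_1
 \le\hL(\hf_\bzeta)-\hL(\hf_{\hxi})
 \le K_n\|h_{\hxi}-h_\bzeta\|
 \le K_n\|h\|\,\|\hxi_0\|_1.
\]
If $\eta_n>K_n\|h\|$, this forces $\hxi_0=\0$.
The hypotheses of the last assertion give $K_n=O_P(1)$, and so $K_n\|h\|=o_P(\eta_n)$.
\qed

\subsection{Proof of Lemma~\ref{lem:as2}}

\begin{proof}[Proof of (a)]
Let $f^*=\sum_\balpha c_\balpha\z^\balpha$.
By dominated convergence,
$\|f^*_\bxi-f^*_\bzeta\|^2=\sum_\balpha(\bxi^\balpha-\bzeta^\balpha)^2c_\balpha^2/v_\balpha\to0$ as $\bzeta\to\bxi$.
So $L(\bxi;f^*)$ is continuous on the cube, and its minimum is $L(\bxi^*;f^*)=L(f^*)$.
By compactness, it suffices to show that every minimizer $\bxi$ has $\bxi_1=\1$.
For such a point $f^*_\bxi-f^*$ is constant, that is, $c_\balpha\bxi^\balpha=c_\balpha$ for all $\balpha\ne\0$.
Let $j\le s$.
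Since $f^*$ depends on $z_j$, some $\balpha$ has $c_\balpha\ne0$ and $\alpha_j\ge1$.
Then \eqref{eq:monomial} gives $1=\bxi^\balpha\le\xi_j$.
\end{proof}

\begin{proof}[Proof of (b)]
This is the estimate of \cite[Lemma~1]{matsui}.
By \eqref{eq:lip} and \eqref{eq:contract}, for every $\bxi$,
\begin{align*}
 |\hL(\bxi;\hf)-\hL(\bxi;f^*)|&\le K_n\|\hf-f^*\|,\\
 |\hL(\bxi;f^*)-L(\bxi;f^*)|&\le\tfrac12\|f^*\|^2\|\hC-C\|+\|f^*\|\,\|\hg-g\|.
\end{align*}
The hypotheses give $K_n=O_P(1)$, so both bounds are $o_P(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:examples}}

Choose $r\in(0,1)$ with $\Zc\subset[-r,r]^d$.
On $\Zc$ we have $|\partial_I\z^\balpha|\le|\balpha|^{|I|}r^{|\balpha|-|I|}$, where $|\balpha|=\sum_j\alpha_j$, and the right-hand side is bounded in $\balpha$.
Together with $\sum_\balpha|c_\balpha|\le\kappa\|f\|$, this shows that $\phi_I(\z)$ exists and that $\sup_{\z\in\Zc}\|\phi_I(\z)\|<\infty$.

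Hence $\hg$ and $\hC$ are averages of i.i.d.\ square-integrable elements of $\Hc$ and of the space of Hilbert--Schmidt operators, respectively.
For such an average $\bar X$ of $X_1,\ldots,X_m$, expanding the square gives $\mathbb{E}\|\bar X-\mathbb{E}X_1\|^2\le\mathbb{E}\|X_1\|^2/m$ in the norm of that space.
Since the Hilbert--Schmidt norm dominates the operator norm, the first assertion follows.

The four losses have the stated form, with weights $\pm1$ or $y_\ell$.
Let $f^*+u$ be a minimizer of one of them.
As $f^*$ minimizes the quadratic $L$, we have $\<u,Cu\>=2\{L(f^*+u)-L(f^*)\}=0$.
The left-hand side is $\int\|\nabla u\|_2^2\,p\,d\z$ for the density estimator, and $\int u^2p\,d\z$ for the other three.
So $\nabla u$ or $u$ vanishes on a set of positive Lebesgue measure.
A real analytic function on a connected open set that vanishes on a set of positive measure is identically zero \cite{mityagin}.
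Since $u$ is real analytic on $(-1,1)^d$, it is constant.
\qed

\end{document}
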